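# Fully Dynamic Spectral Clustering for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the whole Laplacian spectrum of a graph, and a spectral clustering for every number of clusters, can be maintained under edge insertions and deletions. For any fixed $\delta>0$, our algorithm spends $O(n^\delta)$ amortized time per update. It returns any eigenvalue $\lambda_k$ within a polylogarithmic factor, and the cluster of any vertex for any $k$, in polylogarithmic time. The clusters approximate smooth signals as well as the first $k$ eigenvectors do in the worst case, up to the same factor. No eigengap, cluster structure or spectral similarity between consecutive graphs is assumed.

## 1 Introduction

Spectral clustering (SC) runs $k$-means on the first $k$ Laplacian eigenvectors, with $k$ usually read off a gap in the eigenvalues [1]. Compressive spectral clustering [2] replaces the eigenvectors by filtered random signals, and needs only an estimate of $\lambda_k$ to design the filter.

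For evolving graphs, Martin, Loukas and Vandergheynst [3] showed that some of these signals can be reused when consecutive graphs are spectrally similar. Each time step still costs several passes over the graph, and they name $k$-means and the determination of $\lambda_k$ as the remaining bottlenecks. Laenen and Sun [4] obtain constant update time, but only for insertions, polylogarithmic $k$, and graphs that regularly show a strong cluster structure with $\lambda_{k+1}=\Omega(1)$. Dynamic sparsifiers [5] still leave a recomputation of cost $\Omega(n)$. Dynamic sparsest cut algorithms [6] determine $\lambda_2$ only up to Cheeger's quadratic loss. We know of no published algorithm that approximates $\lambda_k$ for general $k$, even within a factor $n^{o(1)}$, in sublinear update time.

The difficulty is that the index must be exact. Near an eigengap, miscounting the small eigenvalues by one can change the answer by a polynomial factor. We count separately the clusters that lie away from recent updates and those that interact with them. The first kind can disappear but cannot appear. The second kind are counted recursively in a much smaller graph. This is an approximate, dynamic form of Haynsworth's rule that inertia is additive over a block and its Schur complement [7].

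The paper makes three contributions.

*1. In Section 3 we analyze a static sample of random walks.* Such samples are known to approximate Schur complements [8]. We show that the Laplacian also controls the oscillation of a signal along the whole of the walks.

*2. In Section 4 we reuse the walks across updates,* and compress them into a small graph that changes rarely.

*3. In Section 5 we prove the main result, Theorem 5.1.* With $O(n^\delta)$ update time, we maintain every $\lambda_k$ within a factor $\alpha=\operatorname{polylog} n$. For every $k$ we also maintain an assignment to at most $k$ clusters whose expected $k$-means cost on the true eigenvectors is at most $\alpha(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$. Neither eigenvectors nor $k$-means solutions are ever computed.

## 2 Background

### 2.1 Spectral clustering

For a weighted undirected graph $G$, write $G(f)=\sum_{uv}w_{uv}(f(u)-f(v))^2$. Given masses $\mu(v)>0$, put $M(f)=\sum_v\mu(v)f(v)^2$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G$ relative to $M$, with $M$-orthonormal eigenvectors $\phi_i$. Unit masses give the combinatorial Laplacian, and degrees give the normalized one. The $k$-means cost of an assignment $\pi$ of vertices to labels is
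$$\operatorname{cost}_k(\pi)=\sum_{i\le k}\min_{c}\sum_v\mu(v)\big(\phi_i(v)-c(\pi(v))\big)^2 .$$
For unit masses this is the square of the cost used in [3]. It never exceeds $k$.

An *update* sets one mass or one edge weight, the latter possibly to or from zero. The update sequence has polynomial length and is *oblivious*: it is revealed online but does not depend on the algorithm's coins. Nonzero weights and masses lie in $[n^{-O(1)},n^{O(1)}]$, and arithmetic takes unit time.

Fix a small constant $\varepsilon>0$, assume $n$ is large, and put
$$K=n^{\varepsilon},\qquad R=n^{\varepsilon^2}.$$
We write $A\lesssim B$ or $A=\tilde O(B)$ if $A\le B\log^{c}n$, where $c$ may depend on $\varepsilon$ and the weight range. Exponents in $K^{O(1)}$ are absolute. Probabilistic claims hold with high probability (w.h.p.), meaning $1-n^{-c}$ for any desired $c$, so we take union bounds freely.

Every weight given to or produced by a data structure is rounded up to a power of two. This costs constant factors, and a nonincreasing weight then changes only $O(\log n)$ times.

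### 2.2 Schur complements and expanders

The Schur complement of $G$ onto $U$ is the form $\mathrm{Sc}(G,U)(g)=\min\{G(f):f|_U=g\}$.

Let $H$ be a graph with $m$ edges, and let $\nu$ be a positive vertex measure that is at least the weighted degree. Write $\partial(A)$ for the weight leaving $A$. We call $(H,\nu)$ a *$\varphi$-expander* if $\partial(A)\ge\varphi\min\{\nu(A),\nu(A^c)\}$ for all $A$. The *lazy walk* leaves $v$ along an edge $e$ with probability $w_e/(2\nu(v))$. We use four known facts.

- **Cheeger's inequalities.** In a $\varphi$-expander, $\min_c\sum\nu(f-c)^2\le2\varphi^{-2}H(f)$. If instead $\partial(A)\ge\varphi\nu(A)$ for all $A\subseteq B$, then $\sum\nu f^2\le2\varphi^{-2}H(f)$ for $f$ supported on $B$.
- **Expander decomposition** [9, Cor. 2.5]. Given $\eta\in(0,1]$, in time $\tilde O(mK)$ one can partition the vertices into sets that induce $\varphi$-expanders with $\varphi\gtrsim\eta$ and whose boundaries sum to at most $\eta\nu(V)$.
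- **Minimum cuts** [10]. A maximum flow with polynomially bounded integer capacities can be found in time $m^{1+o(1)}$.
- **Matrix Chernoff bound** [11]. Suppose independent positive semidefinite forms satisfy $X_i\le\zeta B$ and $\mathbb E\sum X_i\le B$, with $\zeta\log n\le1$. Then w.h.p. $\sum X_i$ is within $\pm O(\sqrt{\zeta\log n})B$ of its mean.

### 2.3 Three auxiliary lemmas

The first lemma is a random-walk version of expander pruning [12].

**Lemma 2.1.** *Let $(H,\nu)$ be a $\varphi$-expander with $\varphi\gtrsim1$, from which a growing edge set $F$ is deleted obliviously. In nearly linear total time one can maintain a shrinking vertex set, the* core, *whose complement has measure $\lesssim w(F)$. For every $f$, with $\nu$-median $c$,*
$$\sum_{v\in\mathrm{core}}\nu(v)(f(v)-c)^2\lesssim (H-F)(f).$$

*Proof.* Choose $T\lesssim1$ so that every $T$-step lazy walk in $H$ is within total variation $1/20$ of stationarity. Sample $O(\log n)$ such walks from each vertex, and remove the vertex once a tenth of them meet $F$. W.h.p. the true probability of meeting $F$ is at most $1/5$ for core vertices and at least $1/20$ for the others. By stationarity, the latter have measure at most $20Tw(F)$.

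From a core vertex $v$, with probability at least $\frac12-\frac1{20}-\frac15=\frac14$, the walk avoids $F$ and ends at a vertex $y$ with $|f(v)-f(y)|\ge|f(v)-c|$. Cauchy–Schwarz along the walk and stationarity bound the sum by $4T^2(H-F)(f)$. ∎

The second uses a standard cut-improvement step, which also appears in [13].

**Lemma 2.2.** *Given a power of two $\eta\le1$ with $\eta\gtrsim1$, one can find in time $\tilde O(mK)$ disjoint sets, called* pieces, *with two properties. Each piece $A$ induces a $\varphi$-expander with $\varphi\gtrsim1$ and has $\partial(A)\le\eta\nu(A)$. Every set $S$ disjoint from the pieces has $\partial(S)\ge\eta\nu(S)/4$.*

*Proof.* By a minimum cut, find the smallest minimizer $S$ of $\partial(S)-\eta\nu(S)/4$ among sets disjoint from the current pieces. Stop if $S$ is empty. Otherwise decompose $H[S]$ with parameter $\eta/4$. The boundaries in $H$ of the parts sum to at most $\eta\nu(S)/2$. So the parts with $\partial(A)\le\eta\nu(A)$ carry at least half of $\nu(S)$, and we make them pieces. By submodularity, the next smallest minimizer lies in what is left of $S$. Hence there are $O(\log n)$ rounds. ∎

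The third follows the sparsifiers of [14, 5], using the random shifts of [15]. We need a bound on the total number of changes.

**Lemma 2.3.** *Let $H$ be an unweighted multigraph on $s$ vertices under oblivious deletions. In nearly linear total time one can maintain a weighted graph $\tilde H$ with $H/2\le\tilde H\le2H$ that changes $\tilde O(s)$ times in total.*

*Proof.* Draw independent geometric shifts $g_u$ of parameter $1/2$, and let $d(v)=\min_u(\operatorname{dist}(u,v)-g_u)$. This integer is nondecreasing in time and takes $O(\log n)$ values. If $d(v)=-g_v$, make $v$ a root. Otherwise its parent edge is the first edge, in a random order fixed for $v$, that leads to a vertex of value $d(v)-1$. While $d(v)$ is constant, the set of such edges only shrinks, independently of the order. So the parent changes $O(\log n)$ times per value, and one scan of the edges per value maintains it. Only $\tilde O(s)$ edges are ever used.

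By memorylessness, with probability at least $1/8$ the best $u$ for $v$ beats all others by at least $3$. Then $v$ and its neighbors all lie in the tree of $u$. Take $O(\log n)$ independent copies, and keep every used edge until it is deleted. The result is a spanner of stretch $O(\log n)$ whose complement undergoes only deletions.

Peel off $\log^6n$ such spanners in succession. Each remaining edge has effective resistance $O(\log^{-5}n)$. Keep it with probability $1/2$, using a coin tossed once, and double its weight. By the matrix Chernoff bound the form changes by a factor $1\pm O(\log^{-2}n)$. Repeat on the kept edges. After $O(\log n)$ stages none remain, and $\tilde H$ is the union of the weighted spanners. ∎

## 3 The approximation quality of static random walks

Let $G$ have $m$ edges, with resistances $r_e=1/w_e$. Let $\rho$ be a power of two of order $\log^3n$, and let $r_{\max}=n^{O(1)}$ be a sufficiently large power of two.

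For each edge $e$ and each power of two $r\in[r_e,r_{\max}]$, draw $\rho$ independent *strands* centered at $e$, each of weight $w_\gamma=1/(\rho r)$. A strand has two *arms*, which are independent weighted random walks from the two endpoints of $e$. An arm is killed on attempting to cross an edge $e'$ with probability $1-\exp(-r_{e'}/r)$.

Given $U\subseteq V$, stop each arm at its first vertex in $U$, which we call an *end*. The vertices of the two stopped arms form the *$U$-segment* $\gamma[U]$. Let $H_U$ have an edge of weight $w_\gamma$ between the ends of each strand that has two. Put
$$O_U(f)=\sum_\gamma w_\gamma\max_{u,v\in\gamma[U]}(f(u)-f(v))^2 .$$

**Theorem 3.1.** *If $U$ is independent of the strands, then w.h.p.:*

*(a) $H_U$ and $\mathrm{Sc}(G,U)$ agree within an absolute constant factor;*

*(b) $O_U(f)\lesssim G(f)$ for all $f$.*

Part (a) is adapted from Durfee, Gao, Goranci and Peng [8].

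*Proof.* The *length* $\ell$ of a walk is the sum of its resistances. If the walk joins $x$ to $y$, then
$$(f(x)-f(y))^2\le\ell\, G(f).\tag{1}$$
W.h.p. every stopped strand of scale $r$ has length $O(r\log n)$, and we ignore longer ones.

(a) A *$U$-excursion* $\omega=(x_0,\dots,x_l)$ is a walk with endpoints in $U$ and interior outside $U$. Let $w(\omega)$ be the product of its edge weights divided by the product of its interior degrees. The Neumann series for the Schur complement gives
$$\mathrm{Sc}(G,U)(g)=\tfrac12\sum_\omega w(\omega)(g(x_0)-g(x_l))^2 .$$
A strand of scale $r$ centered at the $i$-th edge $e_i$ traces $\omega$ with probability $w(\omega)r_{e_i}e^{-(\ell-r_{e_i})/r}$. In $\mathbb EH_U$, the term of $\omega$ is therefore multiplied by
$$\sum_ir_{e_i}\sum_{r\ge r_{e_i}}r^{-1}e^{-(\ell-r_{e_i})/r}.$$
This is $O(1)$. If $\ell\le r_{\max}$ it is also $\Omega(1)$, by the scale $r\in[\ell,2\ell)$.

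By (1), the excursions with $\ell>r_{\max}$ make up at most a fraction $\frac12\sum w(\omega)\ell(\omega)$ of the Schur complement, the sum being over those excursions. This equals the sum over edges of the probability that two unkilled arms trace such an excursion. Expected hitting times are polynomial, so it is at most $1/2$ for large $r_{\max}$. Finally, by (1) each strand contributes at most $O(\log n/\rho)\,\mathrm{Sc}(G,U)$, and the matrix Chernoff bound applies.

(b) Let $U^0=V$, and obtain $U^{j+1}$ from $U^j$ by dropping each vertex outside $U$ with probability $1/2$. W.h.p. this reaches $U$ in $O(\log n)$ steps. View a strand stopped at $U$ as a single walk. Let $q_{\gamma,j}(f)$ be the sum of the squared differences of $f$ between its consecutive visits to $U^j$.

We first bound $\mathbb E\sum_\gamma w_\gamma q_{\gamma,j}$. Excursions through the central edge contribute $O(G)$, as in (a). For the others, let $g_r$ be the Green function of the killed walk and $d$ the weighted degree. An arm from $u$ traverses a given $U^j$-excursion $\omega$ at most
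$$g_r(u,x_0)\,w(\omega)/d(x_0)=g_r(x_0,u)\,w(\omega)/d(u)$$
times in expectation. Moreover,
$$\sum_{e:\,r_e\le r}\ \sum_{u\in e}\frac{g_r(x_0,u)}{d(u)}=\sum_{e:\,r_e\le r}r_e\,\mathbb E_{x_0}[\text{attempts to cross }e]\le2r,$$
because each attempt kills the walk with probability at least $r_e/(2r)$. So each scale contributes $O(\mathrm{Sc}(G,U^j))\le O(G)$. By (1), $w_\gamma q_{\gamma,j}\le O(\log n/\rho)G$. The matrix Chernoff bound gives $\sum_\gamma w_\gamma q_{\gamma,j}\lesssim G$.

Strands have polynomially many steps. So w.h.p. every stretch of a strand that avoids $U^{j+1}$ contains $O(\log n)$ distinct vertices of $U^j$. Join consecutive visits to $U^j$, for all $j$. Each $U^j$-vertex of $\gamma[U]$ is then within $O(\log n)$ hops of a $U^{j+1}$-vertex, if the segment has one. The last nonempty level has diameter $O(\log n)$. Thus any two vertices of $\gamma[U]$ are $O(\log^2n)$ hops apart, and their squared difference is at most $O(\log^2n)\sum_jq_{\gamma,j}(f)$. ∎

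**Remark (deletions).** Suppose each endpoint of each edge in $F$ lies in $U$ or has only one incident edge. Stopped arms of strands centered outside $F$ never use $F$. After discarding the strands centered in $F$, Theorem 3.1 therefore holds for $G-F$.

### 3.1 Practical aspects

We store an arm as the list of its distinct vertices in order of first visit. An entry of a list is an *occurrence*.

**Lemma 3.2.** *Let $G$ have at most $m$ edges, where $m\ge K$. In time $mK^{O(1)}$ one can choose a set $C_0$ of $\tilde O(m/K)$ vertices and then draw strands stopped at $C_0$. W.h.p. each list has $\tilde O(K)$ entries, and each vertex outside $C_0$ has at most $\Lambda=4K^2$ occurrences. The set $C_0$ can avoid any given independent set of leaves.*

*Proof.* Take each nonisolated vertex with probability $1/K$, and every vertex with more than $K$ edges. This bounds the list lengths. The law of the next entry of a list is found from a linear system on the entries so far, in time $K^{O(1)}$.

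Now draw a pilot sample, and add the $\tilde O(m/K)$ vertices that occur more than $K^2$ times in it. By Chernoff's bound every other vertex occurs at most $2K^2$ times in expectation, hence at most $\Lambda$ times in a new sample. Finally, replace each chosen forbidden leaf by its neighbor. That leaf then occurs only in the $\tilde O(1)$ strands centered at its own edge. ∎

## 4 Reusing the walks across updates

Start from Lemma 3.2 with $C=C_0$. A *cut at a vertex* $v$ adds $v$ to $C$ and kills all occurrences that follow $v$ in their lists. A *cut at an edge* kills the strands centered there. The forms $H_C$ and $O_C$ refer to what is still alive. The graph $H_C$ has too many edges, and changes too often, to be used in a recursion. The next theorem replaces it.

**Theorem 4.1.** *Let $\tau=\lceil m/K\rceil$. Under $O(\tau)$ oblivious cuts, one can maintain a graph $J$ on $V$ and some auxiliary vertices such that at all times:*

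*(i) $H_C(g)\lesssim J(g)$ for all $g$;*

*(ii) every $f\in\mathbb R^V$ extends to the auxiliary vertices with $J(f)\lesssim O_C(f)$.*

*In total, including its creation, $J$ changes $\tilde O(R^3\tau)$ times and takes time $mK^{O(1)}$.*

*Proof.* We treat each scale separately, so assume that strands have unit weight.

**A recursive problem.** Allow a further operation, an *event*, which *marks* at most $\Lambda$ live occurrences of one vertex. A mark dies with its occurrence. An event costs $1$ and a cut costs $R$. We build a structure $\mathcal D(s)$ that starts without marks and accepts operations of total cost $s$, provided that each strand has $\tilde O(1)$ live marks at any time. It maintains a graph satisfying (ii) and
$$\sum_\gamma\ \max_{x,y\text{ live marks of }\gamma}(g(x)-g(y))^2\lesssim J(g).\tag{2}$$
We show that it needs $\tilde O(R^2s)$ changes and time $sK^{O(1)}$. Marking the ends of the arms, with $s=\tilde O(R\tau)$, then proves the theorem.

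If $s\le R^2$, join every two live marks on a common strand and merge parallel edges. An event raises at most $s$ weights, and otherwise weights only fall. This gives $\tilde O(s^2)$ changes.

If $s>R^2$, split the operations into $O(R)$ *epochs* of cost at most $s/R$. Marks alive at the start of an epoch are *old*, and later ones are *new*.

**Preparing an epoch.** A *leg* is a pair consisting of an old mark and an arm of its strand. Its *targets* are the live occurrences of that arm. We *resolve* all targets in rounds.

In a round, let $T$ be the number of legs with unresolved targets, and put $D=\lceil T/s\rceil\le2\Lambda$. For each such leg, take the median of its unresolved targets in list order. Those up to the median are *near* and those from the median on are *far*, so each class contains at least half of them. A vertex *guards* the leg if it precedes the mark or the median in its list. The round has two steps.

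1. While some vertex $z$ guards more than $RD$ legs not yet treated in this round, treat those legs. On each, choose a guarding occurrence of $z$, call it a *relay*, and declare the far targets resolved by it. This uses at most $s/R$ vertices $z$, none in $C_0$. A relay is alive whenever the mark and one of those targets are.

2. Group the untreated legs into at most $2s$ *bundles*. A bundle has at most $D$ legs, all with marks at the same vertex. Form a bipartite graph in which each leg sends total weight $1$ from its bundle, evenly, to the vertices of its near targets. Give each bundle measure $D$ and each other vertex its degree. The total measure is at most $4T$. Decompose this graph into expanders with parameter $1/16$, and create an auxiliary vertex, the *hub*, for each part. A near target is resolved by a hub if its vertex and the bundle both lie in that hub's part.

The weight between parts is at most $T/8$. So at least $3T/4$ legs lose a quarter of their unresolved targets. The sum of $1+\log(\text{number of unresolved targets})$ over the $T$ legs thus falls by a fraction $\Omega(1/\log n)$. Hence there are $O(\log^2n)$ rounds.

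**During the epoch.** Run Lemma 2.1 on each part, deleting an edge when its mark or its target dies. A bundle that leaves the core is *released*. In each round's graph, a vertex cut affects only untreated legs that the vertex guards, and an edge cut affects $\tilde O(1)$ legs. Either way it deletes weight at most $RD$. So $j$ cuts release $\tilde O(jR)$ bundles.

Start a substructure $\mathcal D(s')$ and give it all the cuts. In it, mark the relays, the new marks, and the live marks of released bundles. An epoch has at most $s/R^2$ cuts, so $s'=\tilde O(s/R)$ suffices. The recursion therefore has constant depth. The number of live marks per strand grows by a factor $O(\log^2n)$ at each level.

The graph $J$ is the sum of four graphs.

- $J_1$ is the sparsifier, from Lemma 2.3, of the multigraph joining any two live old marks or relays on a common strand.
- $J_2$ joins the vertex of each unreleased bundle to its hub with weight $D$.
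- $J_3$ has a unit edge for each live new mark $p$ and each leg with a live mark that resolved $p$ by a hub, provided the leg's bundle in that round is unreleased. The edge joins the vertex of $p$ to that hub.
- $J_4$ is the graph of the substructure.

**Proof of (2).** Differences among old marks and relays are controlled by $J_1$. Differences among the marks of the substructure, which include the new marks, are controlled by $J_4$. It remains to link one old mark $x$ to one new mark $p$ on each strand where both kinds are alive. Now $p$ is a target of a leg of $x$.

If $p$ was resolved by a relay, the relay is alive and belongs to both groups. If it was resolved by a hub and the bundle is released, then $x$ belongs to both groups. Otherwise use the path from $x$ through the hub to $p$ in $J_2+J_3$. Each edge of $J_2$ has weight $D$ and is used by at most $D$ strands.

**Proof of (ii).** The bound is immediate for $J_1$ and inductive for $J_4$. Give each bundle the value of $f$ at its vertex, and each hub the median of its part. The surviving edges of a leg have total weight at most $1$ and join values taken within one live segment. So Lemma 2.1 gives $J_2(f)\lesssim O_C(f)$. Each edge of $J_3$ is bounded by passing through the leg's mark, which uses each leg $\tilde O(1)$ times. Hence $J_3(f)\lesssim O_C(f)+J_2(f)$.

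**Cost.** In an epoch, $J_1$ and $J_2$ change $\tilde O(s)$ times. A vertex lies in one part per round, so an event raises $O(\log^2n)$ merged weights of $J_3$. Otherwise these weights only fall. The number of changes thus satisfies
$$X(s)\le O(R)\big(\tilde O(s)+X(s')\big),$$
which gives $X(s)=\tilde O(R^2s)$. An epoch has at most $2s\Lambda$ legs with $\tilde O(K)$ targets each. The time therefore obeys the same recurrence with $sK^{O(1)}$ in place of $\tilde O(s)$. The input of each randomized component is independent of that component's own coins. ∎

## 5 Spectral clustering of dynamic graphs

**Theorem 5.1.** *For every fixed $\delta>0$ there is a randomized data structure with $O(n^\delta)$ amortized update time and polylogarithmic query time. It is initialized on an $m$-edge graph in time $O((n+m)n^\delta)$. For some $\alpha=\operatorname{polylog}n$, the following hold w.h.p. at all times.*

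*(i) Given $k$, it returns $\hat\lambda_k$ with $\lambda_k/\alpha\le\hat\lambda_k\le\alpha\lambda_k$.*

*(ii) Given $k<n$ with $\lambda_{k+1}>0$ and a vertex $v$, it returns a random label $\pi_k(v)$ from a set of at most $k$ labels. For every $f\in\mathbb R^V$ there is a function $c$ on the labels with*
$$\sum_v\mu(v)\,\mathbb E\big(f(v)-c(\pi_k(v))\big)^2\le\frac{\alpha}{\lambda_{k+1}}\,G(f).\tag{3}$$
*The expectation is over the coins of the queries only.*

By the Courant–Fischer theorem, no assignment with $k$ labels satisfies (3) with $\alpha<1$.

**Corollary 5.2.** *We have $\mathbb E\operatorname{cost}_k(\pi_k)\le\alpha(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$. If $\alpha\lambda_k<\lambda_{k+1}$, there are exactly $k$ labels. The membership functions $p_i(v)=\Pr[\pi_k(v)=i]$ then span a space whose principal angles with $\operatorname{span}(\phi_1,\dots,\phi_k)$ have squared sines at most $\alpha\lambda_k/\lambda_{k+1}$.*

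*Proof.* For the first claim, sum (3) over $\phi_1,\dots,\phi_k$. For the rest, Jensen's inequality shows that the left side of (3) is at least $M(f-\sum_ic(i)p_i)$. Apply this to each $f$ in the eigenspace. ∎

The recursion needs a more general problem. A *network* is a graph $G$ with masses $\mu\ge0$ and *ground weights* $\kappa\ge0$, all of which may be updated. Its *size* is the number of its nonzero weights and masses. Put $Q(f)=G(f)+\sum\kappa f^2$. Let $N(\lambda)$ be the largest dimension of a subspace on whose nonzero elements $Q<\lambda M$.

**Definition 5.3.** A *$(\lambda,\alpha)$-summary* consists of $k$ labels and a random *outcome* $\pi(v)$ for each vertex of positive mass. An outcome is a label or an *exit*, that is, a vertex with $\kappa>0$. We require:

(S1) $k\le N(\lambda)$.

(S2) For all $f,h\in\mathbb R^V$ there is a function $c$ on outcomes, equal to $h$ on exits, with
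$$\sum_v\mu(v)\,\mathbb E\big(f(v)-c(\pi(v))\big)^2\le\frac\alpha\lambda\Big(G(f)+\sum_v\kappa(v)(f(v)-h(v))^2\Big).$$

### 5.1 Algorithm

We maintain a summary of a network that starts empty and has size at most $m\le2n^2$. By scaling the masses we take $\lambda=1$. As in other recursions based on vertex sparsifiers [16], we rebuild after each *phase* of $\tau=\lceil m/K\rceil$ updates. If $m\le K$, we instead rebuild after every update with $C_0=\emptyset$, and no recursion is needed.

**The frozen graph.** At the start of a phase, form a graph $P$ from $G$ as follows. Attach to each $v$ with $\mu(v)>0$ a *mass leaf* $p$, by an edge of weight $\mu(p):=\mu(v)$. Attach to each $v$ with $\kappa(v)>0$ a *ground leaf*, by an edge of weight $\kappa(v)$. Choose $C_0$ avoiding these leaves by Lemma 3.2, and draw two independent samples of strands.

An update adds the one or two vertices it concerns to $C$. It deletes the corresponding edge of $P$, if present, and its new value is stored as *fresh*. All fresh data are thus supported on $C$. After $t$ updates, denote the graph by $P_t$ and the set $C$ by $C_t$. Let $Y_t$ and $Y_t^\dagger$ be the mass leaves and ground leaves still attached.

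**The first sample finds clusters.** Put $U_t=C_t\cup Y_t\cup Y^\dagger_t$. Let $\Gamma_t$ consist of the edges of $H_{U_t}$ that meet $Y_t$, and let $\Gamma=\Gamma_0[Y_0]$. Apply Theorem 3.1(b) to $\mathbf 1_p$. It shows that the strands with end $p\in Y_0$ have total weight at most $\nu(p):=\sigma\mu(p)$, for a suitable power of two $\sigma\lesssim1$.

Call such a strand *broken* at time $t$ if its $U_0$-segment meets $C_t\cup Y_0^\dagger$. Let $\beta_t(p)$ be the weight of the broken strands that had end $p$ at time $0$. A segment containing a leaf also contains its neighbor, which gives three facts.

(F1) The end of an arm changes only to a vertex that has just joined $C$.

(F2) The edges of $\Gamma_t$ are the unbroken edges of $\Gamma$, together with edges from broken strands.

(F3) If $p\in Y_0\setminus Y_t$, then $\beta_t(p)\ge\mu(p)/2$, by the strands centered at the edge of $p$.

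Apply Lemma 2.2 to $(\Gamma,\nu)$, with $\eta$ a small constant times $1/\sigma$. Run Lemma 2.1 on each piece, deleting broken edges, and also remove detached leaves from the cores. A piece $A$ is *live* while $\beta_t(A)\le\eta'\nu(A)$. By Lemma 2.1 and (F3), we can fix $\eta'\le\eta$ with $\eta'\gtrsim1$ so that the core of a live piece holds at least half of its measure.

Let $Z_t$ be the union of $Y_t^\dagger$ and the cores of the live pieces. This set only shrinks. Each $z\in Z_t$ has an outcome $o(z)$: its piece, or the exit to which it is attached.

**The second sample builds the child.** Maintain $J$ by Theorem 4.1. For $x\in C_t$, let $a_t(x)$ be the weight of the strands of the second sample whose $C_t$-segment contains $x$ and meets $Z_t$. Let $b_t(x)$ be the degree of $x$ in $\Gamma_t$. The *child network* is
$$G'=J+G_{\rm fresh},\qquad\kappa'=a_t+\kappa_{\rm fresh},\qquad\mu'=b_t+\mu_{\rm fresh}.$$
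The child sees the live pieces as ground, which prevents it from counting them again. We recursively maintain a $(\theta,\alpha')$-summary $\pi'$ of the child, for a small $\theta\gtrsim1$ fixed in Lemma 5.4. Our labels are the live pieces together with the child's labels.

> **Algorithm 1: drawing $\pi(v)$**
>
> 1. If $\mu(v)$ is fresh, set $x=v$. Otherwise run the lazy walk of $(\Gamma_t,\nu)$ from the mass leaf of $v$ until it is at a vertex $x\in Z_t\cup C_t$.
> 2. If $x\in Z_t$, return $o(x)$.
> 3. Draw $\pi'(x)$. If it is a label, return it.
> 4. Otherwise it is an exit $y$, and we return $\xi(y)$, drawn as follows. With probability proportional to $\kappa_{\rm fresh}(y)$, it is $y$. With probability proportional to $w_\gamma$, for each strand $\gamma$ counted in $a_t(y)$, it is $o(z)$ for some $z\in Z_t\cap\gamma[C_t]$.

**Complexity analysis.** Once $x$ is in $C$, the weight $a_t(x)$ is nonincreasing, because segments and $Z_t$ shrink. So is $b_t(x)$, by (F1). With Theorem 4.1, the child therefore receives $\tilde O(R^3\tau)$ updates per phase, including its creation. Its size is thus at most $m/\sqrt K$.

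The other work in a phase is $mK^{O(1)}$, since each occurrence dies once and each leaf leaves $Z_t$ once. Charge each phase to the $\tau$ updates before it. In the first phase $P$ is empty and updates are simply forwarded. The amortized time satisfies
$$\mathrm{Time}(m)\le K^{O(1)}+\tilde O(R^3)\,\mathrm{Time}(m/\sqrt K).$$
There are at most $5/\varepsilon$ levels, so
$$\mathrm{Time}(m)\le K^{O(1)}R^{20/\varepsilon}=n^{O(\varepsilon)}.$$
Weights stay polynomially bounded over these levels, and the child's updates do not depend on its own coins. We store the edges and strands at each vertex in trees that support weighted sampling. By Lemma 5.5 below, Algorithm 1 then takes time $\tilde O(1)$.

### 5.2 Analysis of the dynamic algorithm

The sets $U_t$ are independent of the first sample. The sets $C_t$ and $Z_t$ are independent of the second. So Theorem 3.1 applies to all of them, with the remark on deletions. Energy-minimizing extensions are always chosen linearly.

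**Lemma 5.4.** *For a suitable $\theta\gtrsim1$ that does not depend on $\alpha'$, property (S1) holds.*

*Proof.* For $f$ on the vertices of $P_t$ that vanishes on $Y_t^\dagger$, put
$$Q^+(f)=P_t(f)+Q_{\rm fresh}(f),\qquad M^+(f)=\sum_{p\in Y_t}\mu(p)f(p)^2+M_{\rm fresh}(f).$$
Then $Q\le Q^+$ and $M^+\le2M+2Q^+$. So $Q^+(f)<M^+(f)/4$ implies $Q(f|_V)<M(f|_V)$. It suffices to find a subspace of such functions whose dimension is the number of labels.

*Functions from the pieces.* Choose a number $c_A$ for each live piece. Let $u$ be the minimizing extension of the function equal to $c_A$ on $A\cap Y_t$ and zero elsewhere on $U_t$. By Theorem 3.1(a) and (F2),
$$Q^+(u)\le O(1)\sum_Ac_A^2\big(\partial_\Gamma(A)+\beta_t(A)\big)\le O(\eta\sigma)M^+(u)\le M^+(u)/100 .$$

*Functions from the child.* The child has a subspace on which $Q'<\theta M'$, of dimension equal to its number of labels. For $g$ in it, let $f_g$ be the minimizing extension of the function equal to $g$ on $C_t$ and zero on $Z_t$. In the second sample, an edge of $H_{C_t\cup Z_t}$ that meets $C_t$ either belongs to $H_{C_t}$ or is counted in $a_t$. By Theorems 3.1(a) and 4.1(i),
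$$Q^+(f_g)\lesssim Q'(g).$$
Also $\sum_xb_t(x)g(x)^2\le2\Gamma_t(f_g)+2\sum_{Y_t}\nu f_g^2$, so
$$M'(g)\lesssim Q^+(f_g)+M^+(f_g).$$
For small enough $\theta\gtrsim1$, these give $Q^+(f_g)\le M^+(f_g)/100$. They also give $M^+(f_g)>0$ for $g\ne0$.

*Combining them.* Let $f=f_g+u$. On the cores $f=u$, so $M^+(u)\le2M^+(f)$. It follows that $M^+(f_g)\le6M^+(f)$. Hence $M^+(f)>0$ unless $g$ and all $c_A$ vanish, and
$$Q^+(f)\le2Q^+(f_g)+2Q^+(u)\le\tfrac{16}{100}M^+(f).\qquad∎$$

The next lemma shows that no uncounted cluster is hidden away from $C_t$, although the pieces were computed only once.

**Lemma 5.5.** *The walk in step 1 takes $\tilde O(1)$ steps w.h.p. If it starts at $p$ and stops at $X_p$, then for all $u$ on $U_t$,*
$$\sum_{p\in Y_t}\mu(p)\,\mathbb E\big(u(p)-u(X_p)\big)^2\lesssim\Gamma_t(u).\tag{4}$$

*Proof.* Let $W=Y_t\setminus Z_t$. We first show that
$$\sum\nu u^2\lesssim\Gamma_t(u)\quad\text{for $u$ supported on }W.\tag{5}$$
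Let $f$ be the minimizing extension of $u$ from $U_t$ to $P_t$, and set $u=f=0$ on detached leaves. Every deleted edge has $f=0$ at both endpoints. Hence $P_0(f)=P_t(f)\lesssim\Gamma_t(u)$. Every broken segment contains a zero of $f$. Theorem 3.1(b), applied at time $0$, therefore gives
$$\Gamma(u)+\sum_p\beta_t(p)u(p)^2\lesssim\Gamma_t(u).\tag{6}$$

For a piece $A$, let $c_A$ be the $\nu$-mean of $u$ and put $V_A=\sum_A\nu(u-c_A)^2$. Cheeger's inequality gives $\sum_AV_A\lesssim\Gamma(u)$. If $A$ is live, then $u$ vanishes on half of its measure, so $c_A^2\nu(A)\le2V_A$. If it is not live, then since $\beta_t\le\nu$,
$$\eta'c_A^2\nu(A)\le c_A^2\beta_t(A)\le2\sum_A\beta_tu^2+2V_A .$$
By (6), the sum of $\nu u^2$ over all pieces is $\lesssim\Gamma_t(u)$. Let $B$ be the rest of $Y_0$. Lemma 2.2 and Cheeger's inequality give
$$\sum_B\nu u^2\lesssim\Gamma(u\mathbf 1_B)\le2\Gamma(u)+4\sum_{Y_0\setminus B}\nu u^2 .$$
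This proves (5).

By (5), the lazy walk restricted to $W$ has norm at most $1-1/\chi$ in $\ell^2(\nu)$, for some $\chi\lesssim1$. From any start it survives $j$ steps with probability at most $\psi_j=\min\{1,n^{O(1)}e^{-j/\chi}\}$. This bounds the number of steps.

By reversibility, the walk started from the measure $\nu$ on $W$ has surviving measure at most $\psi_j\nu$ after $j$ steps. Cauchy–Schwarz with weights $(j+1)^2$ now bounds the left side of (4) by $O(1)\sum_j(j+1)^2\psi_j\,\Gamma_t(u)\lesssim\Gamma_t(u)$. ∎

**Lemma 5.6.** *Property (S2) holds with $\alpha\lesssim1+\alpha'$.*

*Proof.* Given $f$ and $h$, put $E=G(f)+\sum\kappa(f-h)^2$. Extend $f$ by $f(v)$ on the mass leaf of $v$ and by $h(v)$ on its ground leaf. Then $E$ is $P_t(f)$ plus the fresh terms.

For a live piece $A$, let $c(A)$ be the median of $f$ on $A$. Let $\tilde f$ equal $c(A)$ on the core of each live $A$, and $f$ elsewhere. By Lemma 2.1 and (F2),
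$$\sum_{p\in Y_t}\mu(p)(f(p)-\tilde f(p))^2\lesssim\Gamma_t(f)\lesssim E .$$
So $P_t(\tilde f)\lesssim E$. Also $\tilde f(z)=c(o(z))$ on $Z_t$. We follow Algorithm 1 and bound the mass-weighted squared change of value in each step.

*Steps 1 and 2.* By the last display and (4) for $\tilde f$, the change from $f(v)$ to $\tilde f(x)$ costs $\lesssim E$. By (4) for $\mathbf 1_x$, the total mass reaching any $x\in C_t$, fresh mass included, is $\lesssim\mu'(x)$.

*Step 3.* By Theorems 4.1(ii) and 3.1(b), $f$ extends to a function $g$ on the child with $G'(g)\lesssim E$. Apply the child's (S2) to the pair $(g,g)$, and use the resulting values for its labels. The change from $f(x)$ to the value of a label, or to $f(y)$ at an exit $y$, costs $\lesssim\alpha'E$.

*Step 4.* The child's (S2) for the pair $(0,\mathbf 1_y)$ shows that the mass reaching the exit $y$ is $\lesssim\alpha'\kappa'(y)$. A strand is counted in $a_t$ at no more than two vertices. By Theorem 3.1(b),
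$$\sum_y\kappa'(y)\,\mathbb E\big(f(y)-c(\xi(y))\big)^2\lesssim O_{C_t}(\tilde f)+\sum\kappa_{\rm fresh}(f-h)^2\lesssim E .$$
So this step also costs $\lesssim\alpha'E$. The triangle inequality completes the proof. ∎

*Proof of Theorem 5.1.* Take $\varepsilon$ to be a small multiple of $\delta$. The recursion has constant depth. By Lemmas 5.4 and 5.6, we can therefore maintain a $(\lambda,\alpha)$-summary with $\alpha\lesssim1$ in amortized time $O(n^{\delta/2})$.

Take $\kappa=0$, so that $N(\lambda)$ counts the eigenvalues below $\lambda$ and every outcome is a label. Maintain a summary for each of $O(\log n)$ consecutive powers of two $\lambda$. They range from below the least possible positive eigenvalue to above $\alpha$ times the largest. The initial graph is loaded by updates.

Let $k_\lambda$ be the number of labels, with membership functions $p_i$. If $f$ is $M$-orthogonal to all $p_i$, then (S2) and Jensen's inequality give
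$$M(f)\le M\Big(f-\sum_ic(i)p_i\Big)\le(\alpha/\lambda)\,G(f).$$
With (S1), this shows
$$N(\lambda/\alpha)\le k_\lambda\le N(\lambda).$$

Let $\hat\lambda_k$ be the least threshold with $k_\lambda\ge k$. If it is the lowest threshold, then $\lambda_k=0$ and we return $0$ instead. Otherwise $\hat\lambda_k/(2\alpha)\le\lambda_k<\hat\lambda_k$, which proves (i).

For (ii), use the summary at $\lambda=\hat\lambda_{k+1}/2$. It has at most $k$ labels, and $\lambda>\lambda_{k+1}/2$. So (S2) gives (3). The factors of two, including those from rounding the input, are absorbed in $\alpha$. ∎

## 6 Conclusion and Future Work

Every Laplacian eigenvalue of an evolving graph, and a clustering for every $k$, can be maintained in $O(n^\delta)$ time per update at a polylogarithmic loss in quality. Up to that loss, this removes both bottlenecks left in [3].

The result is theoretical, and we report no experiments. The exponent of the logarithm grows as $\delta$ decreases. Corollary 5.2 is informative only when $\lambda_{k+1}$ exceeds the average of the first $k$ eigenvalues by the factor $\alpha$. The algorithm does not achieve a constant approximation factor, worst-case update time, or correctness when updates depend on earlier answers. We leave these three questions open.
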